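# The Exact Environment Complexity of Clustered Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Invariant Risk Minimization (Clustered IRM) learns one feature extractor and $K$ regressors from environments with an unknown cluster structure. Murata, Nitanda and Suzuki (2025) proved that it removes $d_{\rm sp}$ spurious features given $d_{\rm sp}+2K^2$ environments, and left tightness open. We show that for $K\ge2$ the exact number is $d_{\rm sp}+K+\min\{d_{\rm inv},r+1\}\le d_{\rm sp}+2K+1$, where $r$ is the rank of the true regressors. The lower bound holds for every choice of true regressors, clusters and mixing matrix. We also prove a stable version: with $n$ environments, a violation of the invariance constraint is amplified by a factor of order $K^{n/(n-d_{\rm sp})}$, which is sharp when $n$ is proportional to $d_{\rm sp}\gg K\log K$. Finally, for generic covariance matrices, Clustered IRM with a full-rank extractor succeeds with $d_{\rm sp}+K+1$ environments, and no method can do with fewer.

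## 1 Introduction

A predictor that relies on spurious features may fail when their relation to the response changes. Invariant Risk Minimization (IRM) tries to prevent this by seeking features on which one regressor is optimal in all training environments (Arjovsky et al., 2019). Since environments are costly to collect, the number needed is a basic measure of such a method.

Murata et al. (2025) extended IRM to environments that fall into $K$ unknown clusters, each with its own regressor. Their main theorem (Theorem 4.2 there) states that $d_{\rm sp}+2K^2$ generic environments force every optimal feature extractor to ignore the spurious features. The quadratic term arises from considering every pair of a true and a predicted cluster. They list the tightness of this bound and the finite-sample setting as open problems.

### Main Contributions

- **Exact threshold (Theorem 4.2).** For the same optimization problem under the same assumptions, we determine the necessary and sufficient number of environments. For example, with $K=10$ the requirement falls from $d_{\rm sp}+200$ to at most $d_{\rm sp}+21$.
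- **Sharp stability (Theorems 4.4 and 4.5).** Under Gaussian variation of the environments, we bound the spurious part of every approximately invariant extractor and give a matching lower bound. A finite-sample guarantee follows.
- **Optimality among all methods (Theorem 4.7).** We remove the assumptions that the latent features are isotropic and independent. With a full-rank extractor, $d_{\rm inv}+d_{\rm sp}+K$ environments suffice for arbitrary covariances. For generic covariances, $d_{\rm sp}+K+1$ suffice, and every method needs this many even if it is told the clusters.

### Related Work

For a single cluster, Arjovsky et al. (2019) gave a bound linear in the dimension under a general position condition. Rosenfeld et al. (2020) found a threshold at $d_{\rm sp}$ in a Gaussian classification model. Choraria et al. (2023) impose invariance on a subset of environments selected by an oracle. For unknown clusters, the bound of Murata et al. (2025) is the best that we know of.

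Fewer environments suffice when the covariances have structure. Chen et al. (2022) and Wang et al. (2022) assume that the invariant features have a fixed distribution, and Gu et al. (2026) use uncorrelated blocks of latent factors. The last remark of Section 4 applies this idea to the clustered model.

Our stability results are related to projection pursuit. Montanari and Zhou (2022) show that limiting one-dimensional projections of $n$ Gaussian points in $\mathbb R^s$ have information dimension at least $1-s/n$. Our exponent is the reciprocal of that number. Our proofs use standard tools: principal vectors (Björck and Golub, 1973), smoothed analysis (Sankar et al., 2006; Bürgisser and Cucker, 2010), and lattice point counting in cube sections (Vaaler, 1979).

## 2 Notation and Problem Settings

**Notation.** We write $p=d_{\rm inv}\ge1$, $s=d_{\rm sp}\ge1$ and $d=p+s$. The training environments are $[n]=\{1,\dots,n\}$. A vector $w\in\mathbb R^d$ is split as $(w^{\rm inv},w^{\rm sp})$. The norm $\|\cdot\|$ is Euclidean, $P_V$ is the orthogonal projector onto $V$, and $\sigma_{\min}$ is the least singular value.

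### 2.1 Problem Settings

**Model.** We use the model of Murata et al. (2025). Environment $e$ has an unknown label $k^*(e)\in[K]$. Put $\beta_e=\beta^*_{k^*(e)}$ and $\gamma_e=\gamma^*_{k^*(e)}$. Then
$$Y^e=\beta_e^\top Z^e_{\rm inv}+\gamma_e+\varepsilon^e,\qquad X^e=\Psi^*(Z^e),\qquad Z^e=(Z^e_{\rm inv},Z^e_{\rm sp}).$$
Here $Z^e$ and $\varepsilon^e$ are centered, $Z^e_{\rm inv}\perp\varepsilon^e$, $Z^e_{\rm inv}\perp Z^e_{\rm sp}$, and
$$\Sigma_e:=\mathbb V[Z^e]=\operatorname{diag}(a_eI_p,b_eI_s),\qquad \mu_e:=\mathbb E[\varepsilon^eZ^e_{\rm sp}],\qquad \sigma_e^2:=\mathbb V[\varepsilon^e].$$
Every value of $(a_e,b_e,\mu_e)\in\mathbb R_{>0}^2\times\mathbb R^s$ can occur: take $Z^e$ Gaussian, and let $\varepsilon^e$ be $\mu_e^\top Z^e_{\rm sp}/b_e$ plus independent noise. The true extractor is $\Phi^*=[I_p,0](\Psi^*)^{-1}$. We set
$$r:=\dim\operatorname{span}\{\beta_e:e\in[n]\}\le K.$$

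**Objectives.** We want an extractor that does not depend on $Z_{\rm sp}$, together with the true predictors and clusters, from as few environments as possible.

## 3 Clustered IRM and Its Penalized Formulation

A *candidate* consists of an extractor $\Phi\in\mathbb R^{p\times d}$, regressors $(\hat\beta_l,\hat\gamma_l)_{l\in[K]}$, and a labeling $k:[n]\to[K]$. Let $\mathcal L^e(\beta,\gamma,\Phi)=\frac12\mathbb E(\beta^\top\Phi X^e+\gamma-Y^e)^2$. Clustered IRM is the problem
$$\min\ \mathcal L:=\frac1n\sum_e\mathcal L^e(\hat\beta_{k(e)},\hat\gamma_{k(e)},\Phi)\quad\text{s.t.}\quad\nabla_\beta\mathcal L^e(\hat\beta_{k(e)},\hat\gamma_{k(e)},\Phi)=0\ \ \forall e. \tag{1}$$
The true model is feasible.

The gradient can be made small just by rescaling $\Phi$. We therefore measure violations of the constraint by
$$\Delta_e^2:=2\Big(\mathcal L^e(\hat\beta_{k(e)},\hat\gamma_{k(e)},\Phi)-\min_\beta\mathcal L^e(\beta,\hat\gamma_{k(e)},\Phi)\Big),\qquad\Delta^2:=\frac1n\sum_e\Delta_e^2 .$$
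Thus $\Delta_e$ is the gradient norm after whitening the features, and feasibility means $\Delta=0$. With finite samples we use the empirical versions $\hat{\mathcal L},\hat\Delta$ and a parameter $\zeta>0$:
$$\min\ \hat{\mathcal L}+\hat\Delta^2/(2\zeta^2). \tag{2}$$

## 4 Theoretical Analysis

The proofs are in Section A. The first three assumptions are those of Murata et al. (2025).

**Assumption 1.** $\Psi^*$ is an invertible matrix, and the learned extractor is linear.

**Assumption 2 (Diversity).** $(a_e,b_e,\mu_e)_{e\in[n]}$ has an absolutely continuous joint law.

**Assumption 3 (Distinct clusters).** Each cluster contains a training environment, and the pairs $(\beta_l^*,\gamma_l^*)$ are distinct.

Write $\Phi\Psi^*=[A_\Phi,B_\Phi]$, so that $\Phi X^e=A_\Phi Z^e_{\rm inv}+B_\Phi Z^e_{\rm sp}$. Let $V$ be the row space of $[A_\Phi,B_\Phi]$, and define
$$\rho(\Phi):=\max\{\|h^{\rm sp}\|:h\in V,\ \|h\|\le1\}.$$
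Then $\rho(\Phi)=0$ exactly when $B_\Phi=0$, and $\rho(\Phi)=1$ exactly when $\Phi$ extracts a purely spurious feature.

The following lemma reduces an extractor of any rank to one scalar equation per environment. True and predicted labels enter this equation in separate terms, so pairs of clusters need not be counted.

**Lemma 4.1.** *Suppose that Assumption 1 holds, and define*
$$F_e(x,y,t):=y^\top\mu_e+a_ex^\top\beta_e-t_{k(e)}\big(a_e\|x\|^2+b_e\|y\|^2\big). \tag{3}$$
*For every candidate with $\rho(\Phi)>0$, there are $x\in\mathbb R^p$, a unit vector $y\in\mathbb R^s$ and $t\in\mathbb R^K$ such that*
$$\rho(\Phi)\,|F_e(x,y,t)|\le\sqrt{\max\{a_e,b_e\}}\;\Delta_e\qquad\text{for all }e.$$

Our main result gives the exact environment complexity of (1).

**Theorem 4.2.** *Suppose that Assumption 1 holds. Fix any $\Psi^*$, true regressors and true labels, and put*
$$N^*:=d_{\rm sp}+K+q,\qquad q:=\begin{cases}\min\{d_{\rm inv},r+1\}&K\ge2,\\ 1&K=1.\end{cases}$$

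1. *If $n\ge N^*$ and Assumption 2 holds, then almost surely every feasible candidate of (1) has $B_\Phi=0$.*
2. *If $K\le n<N^*$, there is a nonempty open set of parameters $(a_e,b_e,\mu_e)_{e\in[n]}$ on which (1) has optimal solutions and every optimal solution uses a predictor that depends on $Z_{\rm sp}$.*

The open set contains a product of boxes. Below $N^*$, Clustered IRM therefore fails with probability one under some law with independent environments that satisfies Assumption 2. It fails with positive probability under every law with an everywhere positive density. In particular, $d_{\rm sp}+2K^2$ is tight only for $K=1$.

**Remark (Beyond hard clusters).** For $K\ge2$, the proof does not use that the $\beta_e$ take only $K$ values. Theorem 4.2 holds for arbitrary $(\beta_e,\gamma_e)$, with $K$ the number of fitted regressors. This covers a misspecified number of clusters, and regressors that are mixtures of a few prototypes.

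The recovery statement of Murata et al. (2025, Corollary 4.3) now holds at the new threshold.

**Corollary 4.3.** *Suppose that Assumptions 1–3 hold and $n\ge N^*$. Almost surely, every optimal solution of (1) has the true predictors and the true labels, up to a permutation of $[K]$. In any new environment of the model, the learned predictor with the smallest risk is the true one.*

A quantitative statement needs a quantitative form of diversity.

**Assumption 4 (Smoothed environments).** The numbers $a_e,b_e\in[1,\Lambda]$ are fixed. The vectors $\mu_e\sim N(\bar\mu_e,\nu^2I_s)$ are independent, with arbitrary means $\bar\mu_e$ and $\nu>0$.

**Theorem 4.4.** *Suppose that Assumptions 1 and 4 hold and $m:=n-s-3K+2\ge1$. With probability at least $1-\delta$, every candidate satisfies*
$$\rho(\Phi)\le\Gamma\Delta,\qquad\Gamma:=\frac{7\sqrt\Lambda}{\nu}\cdot\frac nm\Big(\frac{K^n}{\delta}\Big)^{1/m}.$$

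The factor $K^{n/m}$ comes from a union bound over labelings. The next theorem shows that this loss is real.

**Theorem 4.5.** *Suppose that Assumptions 1 and 4 hold with all $\bar\mu_e=0$.*

1. *For all $n$ and $K$, one can choose a candidate, depending on $(\mu_e)_e$, with $\rho(\Phi)=1$ and $\mathbb E\Delta^2\le6\pi^2\Lambda\nu^2/K^2$.*
2. *There is $C=C(\Lambda)$ with the following property. If $K\ge C$ and $(1+1/\Lambda)s\le n\le\Lambda s$, then with probability at least $1-3\exp(-n/2)$ some candidate has $\rho(\Phi)=1$ and $\max_e\Delta_e\le C\nu K^{-n/(n-s)}$.*

In the setting of part 2, suppose also that $K\log K\le c(\Lambda)s$ for a small enough constant $c(\Lambda)$. Then $m\ge(n-s)/2$ and $n/m-n/(n-s)=O(K/s)$. Taking $\delta=\exp(-n/2)$, the two theorems give, with probability at least $1-4\exp(-n/2)$,
$$\inf_{\rho(\Phi)>0}\frac{\Delta}{\rho(\Phi)}=\Theta_\Lambda\big(\nu K^{-n/(n-s)}\big).$$
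The same holds with $\max_e\Delta_e$ in place of $\Delta$. Theorem 4.4 also yields a finite-sample guarantee.

**Corollary 4.6.** *Under the conditions of Theorem 4.4, let each $(X^e,Y^e)$ be Gaussian and let $\zeta\le1/2$. Draw at least $C_0\zeta^{-2}(d+\log(n/\delta))$ independent samples per environment, where $C_0$ is an absolute constant. With probability at least $1-2\delta$, every candidate whose value in (2) is at most that of the true model satisfies*
$$\rho(\Phi)\le4\Gamma\bar\sigma\zeta,\qquad\bar\sigma^2:=\tfrac1n\textstyle\sum_e\sigma_e^2.$$

We finally consider the *general model*, in which $\Sigma_e$ is any positive definite matrix and $Z^e_{\rm inv}\perp Z^e_{\rm sp}$ is not assumed. We add the constraint $\operatorname{rank}\Phi=p$ to (1). The true model remains feasible.

**Theorem 4.7.** *Consider the general model under Assumption 1.*

1. *Let the $\Sigma_e$ be arbitrary and fixed, and let $(\mu_e)_e$ have a density. If $n\ge d+K$, then almost surely every feasible candidate of rank $p$ has $B_\Phi=0$.*
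2. *If $(\Sigma_e,\mu_e)_e$ has a joint density, the same conclusion holds for $n\ge d_{\rm sp}+K+1$.*
3. *Let $K\le n\le d_{\rm sp}+K$, and fix true labels that use every cluster. Take any Borel measurable method that receives these labels and the laws of the $(X^e,Y^e)$. There are $\Psi^*$, distinct $\beta_l^*$, and a density for $(\Sigma_e,\mu_e)_e$ such that, with Gaussian data, the method almost surely fails to output the true predictors.*

*In cases 1 and 2, under Assumption 3, the conclusions of Corollary 4.3 hold for the rank-constrained problem.*

**Remark (Using isotropy directly).** The lower bound of Theorem 4.2 concerns problem (1), whereas that of Theorem 4.7 concerns all methods. In the isotropic model, a covariance constraint in the spirit of Wang et al. (2022) lowers the count to $K+1$.

Require the row space of $\Phi$ to be a sum of eigenspaces of $\mathbb V[X^1]^{-1}\mathbb V[X^2]$. Under Assumption 2, $a_2/a_1\ne b_2/b_1$ almost surely, so in latent coordinates these eigenspaces are $\mathbb R^p\times0$ and $0\times\mathbb R^s$. The true model is still feasible. If a feasible $V$ contains $0\times\mathbb R^s$, then (5) below forces $\mu_e/b_e=\mu_f/b_f$ whenever $k(e)=k(f)$. For $n\ge K+1$ this has probability zero.

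## 5 Limitations and Future Work

The analysis covers linear extractors and the squared loss, and we report no experiments. We do not give an efficient algorithm for (1) or (2). The lower bound of Theorem 4.2 does not estimate the failure probability under a prescribed law of environments. Theorem 4.4 starts at $d_{\rm sp}+3K-1$ environments, which can exceed $N^*$. Theorem 4.5 shows that its inequality is sharp over all candidates, but we do not claim that the sample size in Corollary 4.6 is optimal.

## 6 Conclusion

For $K\ge2$, the environment complexity of Clustered IRM is exactly $d_{\rm sp}+K+\min\{d_{\rm inv},r+1\}$. For generic covariances, its full-rank version uses as few environments as any method, even one that knows the clusters. Searching over clusters does make the invariance constraint more sensitive to error, by the factor $K^{n/(n-d_{\rm sp})}$ in the proportional regime.

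## A Theoretical Analysis

We work in latent coordinates. A candidate gives a subspace $V$ with $\dim V\le p$ and vectors $w_l=(\Phi\Psi^*)^\top\hat\beta_l\in V$. Conversely, all such subspaces and vectors come from a candidate. Put $w_e^*=(\beta_e,0)$. In both the isotropic and the general model, the predictor $w^\top Z^e+\gamma$ has risk
$$2\mathcal L^e=\sigma_e^2+(w-w_e^*)^\top\Sigma_e(w-w_e^*)-2\mu_e^\top w^{\rm sp}+(\gamma-\gamma_e)^2. \tag{4}$$
Minimizing this quadratic over $w\in V$ gives
$$\Delta_e=\max_{0\ne h\in V}\frac{|h^\top g_e|}{\sqrt{h^\top\Sigma_eh}},\qquad g_e:=\Sigma_e(w_{k(e)}-w_e^*)-(0,\mu_e), \tag{5}$$
with $\Delta_e=0$ if $V=0$. Feasibility means $g_e\perp V$ for all $e$.

### A.1 Proof of Lemma 4.1

Let $h=(u,v)\in V$ be a unit vector with $\|v\|=\rho:=\rho(\Phi)$. It maximizes the quadratic form $\|w^{\rm sp}\|^2$ on the unit sphere of $V$, so it is an eigenvector of that form on $V$. Hence, for all $w\in V$,
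$$v^\top w^{\rm sp}=\rho^2h^\top w,\qquad u^\top w^{\rm inv}=(1-\rho^2)h^\top w.$$
Set $x=u/\rho$, $y=v/\rho$ and $t_l=\rho\,h^\top w_l$. Then
$$h^\top g_e=(h^\top w_{k(e)})\big((1-\rho^2)a_e+\rho^2b_e\big)-a_eu^\top\beta_e-v^\top\mu_e=-\rho F_e(x,y,t).$$
Since $h^\top\Sigma_eh\le\max\{a_e,b_e\}$, the claim follows from (5). ∎

### A.2 Proof of Theorem 4.2

**Strategy.** The system $F_e=0$, $e\in[n]$, has at most $N^*-1$ effective unknowns, so it is generically unsolvable for $n\ge N^*$. For $n<N^*$, we construct a solution with a surjective Jacobian and a risk below that of every invariant candidate. Such a solution survives perturbation of the environments.

**Lemma A.1.** *Let $\Theta$ be a smooth manifold. For $\vartheta\in\Theta$, let $L_\vartheta\subset\mathbb R^D$ be the solution set of $j$ affine equations with linearly independent linear parts, whose coefficients can locally be chosen smooth in $\vartheta$. If $j>\dim\Theta$, then $\bigcup_\vartheta L_\vartheta$ has Lebesgue measure zero.*

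*Proof.* The set $\{(\vartheta,z):z\in L_\vartheta\}$ is a manifold of dimension $\dim\Theta+D-j<D$. Its image under the smooth projection to $\mathbb R^D$ is null. ∎

The exceptional parameter sets below are projections of locally closed sets. They are therefore σ-compact, and Fubini's theorem applies to them.

**Sufficiency.** Fix $(a_e,b_e)_e$ and a labeling $k$. By Lemma 4.1, a feasible candidate with $B_\Phi\ne0$ yields a unit vector $y$ with
$$y^\top\mu_e=t_{k(e)}(a_e\|x\|^2+b_e)-a_ex^\top\beta_e\qquad(e\in[n]). \tag{6}$$
Let $\mathcal R=\operatorname{span}\{\beta_e\}$. The right-hand sides can be written as polynomials in any one of the following lists of real variables:

- $(t,x)$, of length $K+p$;
- $(t,\|x\|^2,P_{\mathcal R}x)$, of length $K+r+1$;
- when $K=1$, $(t_1,\ t_1\|x\|^2-x^\top\beta_1^*)$, of length $2$.

Choose a list of length $K+q$ and let it range freely. Then (6) consists of $n$ independent affine equations in $(\mu_e)_e$, parametrized by $\Theta=\mathbb S^{s-1}\times\mathbb R^{K+q}$. Since $\dim\Theta=N^*-1<n$, Lemma A.1 shows that (6) is solvable only for a null set of $(\mu_e)_e$. A finite union over labelings, Fubini's theorem and Assumption 2 prove part 1.

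**Existence of optimal solutions.** For each labeling, the conditions $P_Vw_l=w_l$ and $P_Vg_e=0$ are closed, and $P_V$ ranges over a compact set. By (4), the objective is coercive in the regressors of the nonempty predicted clusters. The other regressors can be set to zero. As (1) is feasible, its minimum is attained.

**Necessity.** Let $K\le n<N^*$ and $j=\min\{n-K,q\}$.

*Step 1: labels.* We choose a set $J$ of $j$ environments, their labels, and a vector $\xi\perp\mathcal R$ such that
$$\{\beta_e-2k(e)\xi:e\in J\}\ \text{ is linearly independent.} \tag{7}$$
If $j\le r$, take $j$ environments with independent $\beta_e$, any labels, and $\xi=0$.

Otherwise $j=r+1\le p$, and we take any nonzero $\xi\perp\mathcal R$. Choose $J_0$ such that $(\beta_e)_{e\in J_0}$ is a basis of $\mathcal R$, and give its members label $1$. Let $J=J_0\cup\{e_0\}$ for another environment $e_0$, and write $\beta_{e_0}=\sum_{e\in J_0}\lambda_e\beta_e$. Then (7) holds exactly when $k(e_0)\ne\sum_e\lambda_e$. For $K\ge2$, one of the labels $1,2$ achieves this. For $K=1$ we have $j=1$ and $r=0$, so the sum is empty and label $1$ works.

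Next choose a set $I$ of $K$ environments outside $J$, and give them the labels $1,\dots,K$. The remaining set $H$ has $n-K-j\le s-1$ elements. Label them arbitrarily.

*Step 2: a feasible candidate.* For $T>0$ and $\alpha\in(0,1]$, set
$$x=\xi/T,\qquad y=(1,0,\dots,0),\qquad t_l=lT.$$
Let all $b_e=1$. Let $a_e=\alpha$ on $I$ and $a_e=1$ elsewhere. Write $\mu_e=(\mu_{e,1},\mu_e')$, and put
$$\mu_{e,1}=k(e)\big(T+a_e\|\xi\|^2/T\big).$$
Let the $\mu'_e$, $e\in H$, be distinct standard basis vectors of $\mathbb R^{s-1}$, and let $\mu'_e=0$ for $e\notin H$. Then $F_e(x,y,t)=0$ for all $e$.

To any solution of $F=0$ with $y\neq0$, associate the candidate
$$V=\operatorname{span}\{(x,y)\},\qquad w_l=t_l(x,y),\qquad\hat\gamma_l=0.$$
It is feasible because $(x,y)^\top g_e=-F_e$. At the point just constructed, (4) and $\mu_{e,1}\ge k(e)T$ give
$$2\mathcal L^e-\sigma_e^2\le\|k(e)\xi-\beta_e\|^2+\gamma_e^2-T^2.$$
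Fix $T$, independently of $\alpha$, so that the right-hand side is negative for all $e$.

*Step 3: perturbation.* Consider the Jacobian of $F$ with respect to $(t,x,y')$, where $y'=(y_2,\dots,y_s)$. Its row $e$ is
$$\Big(-(1+a_e\|x\|^2)\,\mathbf u_{k(e)},\quad a_e(\beta_e-2k(e)\xi),\quad\mu'_e\Big),$$
where $\mathbf u_l$ denotes the $l$-th standard basis vector. At $\alpha=0$, with rows ordered as $I,J,H$, this matrix is block lower triangular. Its diagonal blocks have full row rank, by the choice of $I$, by (7), and by the choice of the $\mu_e'$. So the Jacobian has rank $n$ for some small $\alpha>0$, which we fix.

By the implicit function theorem, $F=0$ has a solution depending continuously on $(a_e,b_e,\mu_e)_e$ in a neighborhood of our parameters. On a smaller neighborhood, the associated feasible candidate still has $2\mathcal L^e<\sigma_e^2$ for all $e$. By (4), any predictor with $w^{\rm sp}=0$ has $2\mathcal L^e\ge\sigma_e^2$. Hence every optimal solution has $w_{k(e)}^{\rm sp}\ne0$ for some $e$. ∎

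### A.3 Proof of Corollary 4.3

This is the argument of Murata et al. (2025). An optimal solution has $B_\Phi=0$. By (4), it has $2\mathcal L^e\ge\sigma_e^2$, with equality only if $(w_{k(e)},\hat\gamma_{k(e)})=(w_e^*,\gamma_e)$. The true model is feasible and attains equality for every $e$, so the optimal solution does too.

The $K$ learned predictors therefore include all $K$ distinct true predictors. They are a permutation of the true ones, and the labels agree under this permutation. The same equality case of (4) proves the claim about a new environment. ∎

### A.4 Proof of Theorem 4.4

We need an estimate of the type proved by Sankar et al. (2006) and Bürgisser and Cucker (2010). We include a proof, by their method, to fix the constant.

**Lemma A.2.** *Let $G\in\mathbb R^{n'\times s}$ have independent Gaussian entries with unit variance and arbitrary means, and let $m=n'-s+1\ge1$. Then $\Pr(\sigma_{\min}(G)\le\tau)\le(7\tau\sqrt{n'}/m)^m$.*

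*Proof.* For a unit vector $y$, the number $1/(y^\top(G^\top G)^{-1}y)$ is the squared distance from $Gy$ to $G(y^\perp)$. Given the restriction of $G$ to $y^\perp$, it is the squared norm of a shifted standard Gaussian vector in $\mathbb R^m$. Bounding the density by $(2\pi)^{-m/2}$, it is at most $u^2$ with probability at most $(\mathrm eu^2/m)^{m/2}$.

Let $z\sim N(0,I_s)$ be independent of $G$. By the Cauchy–Schwarz and AM–GM inequalities,
$$\mathbb E\|z\|^m\le\big(s(s+2)\cdots(s+2m-2)\big)^{1/2}\le(n')^{m/2}.$$
Conditioning on $z$, we get
$$\Pr\big(z^\top(G^\top G)^{-1}z\ge m/\tau^2\big)\le(\mathrm e\tau^2n'/m^2)^{m/2}.$$
Now condition on $G$ instead, and keep only the component of $z$ along the least right singular vector. The left-hand side is then at least $\Pr(\sigma_{\min}(G)\le\tau)\Pr(|z_1|\ge\sqrt m)$. The Mills ratio bound gives
$$\Pr(|z_1|\ge\sqrt m)\ge\sqrt{2/\pi}\,\frac{\sqrt m}{m+1}\,\mathrm e^{-m/2}\ge(2\pi\mathrm e)^{-m/2}.$$
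The lemma follows since $\mathrm e\sqrt{2\pi}<7$. ∎

Let $M\in\mathbb R^{n\times s}$ have rows $\mu_e^\top$. For a labeling $k$, consider the $3K$ vectors
$$(a_e\mathbf 1_{k(e)=l})_e,\qquad(b_e\mathbf 1_{k(e)=l})_e,\qquad(a_e\mathbf 1_{k^*(e)=l})_e\qquad(l\in[K]).$$
The first and third families have the same sum, so the span has dimension at most $3K-1$. Choose a deterministic matrix $U_k$ with $n-3K+1$ orthonormal rows that annihilates these vectors. By (3), for all $x,t$ and every unit $y$,
$$\|F(x,y,t)\|\ge\|U_kF(x,y,t)\|=\|U_kMy\|\ge\sigma_{\min}(U_kM).$$
Apply Lemma A.2 to $U_kM/\nu$ with $\tau=\frac m{7\sqrt n}(\delta/K^n)^{1/m}$. With probability at least $1-\delta$, we have $\sigma_{\min}(U_kM)\ge\nu\tau$ for all $K^n$ labelings. Lemma 4.1 then gives $\rho(\Phi)\nu\tau\le\sqrt{\Lambda n}\,\Delta$, which is the claim. ∎

### A.5 Proof of Theorem 4.5

For a unit vector $y\in\mathbb R^s$, take $V=\operatorname{span}\{(0,y)\}$ and $w_l=t_l(0,y)$. Then $\rho(\Phi)=1$, and (5) gives
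$$\Delta_e=|b_et_{k(e)}-y^\top\mu_e|/\sqrt{b_e}. \tag{8}$$
By scaling, we may assume $\nu=1$.

**Part 1.** Fix $y$. Use as levels $t_l$ the at most $K$ numbers $\tan(i\pi/K)$ with $i\in\mathbb Z$ and $|i|<K/2$. Put $z_e=y^\top\mu_e/b_e$, and choose $k(e)$ by rounding $\arctan z_e$ toward zero to a multiple of $\pi/K$. The mean value theorem gives $|z_e-t_{k(e)}|\le\pi(1+z_e^2)/K$. Since $z_e$ is a centered Gaussian of variance at most one, $\mathbb E(1+z_e^2)^2\le6$. Now apply (8).

**Strategy for part 2.** We find a long lattice vector with few distinct integer coordinates that is close to the column space $E$ of $M$. The subspace $E$ is uniformly distributed among the $s$-dimensional subspaces of $\mathbb R^n$. We use three published facts.

- **(a)** Every $j$-dimensional linear subspace meets $[-1,1]^n$ in $j$-volume at least $2^j$ (Vaaler, 1979).
- **(b)** If $P$ projects onto a uniformly random subspace of dimension $j<n$ and $z$ is a unit vector, then $\Pr(\|Pz\|\le u)\le(\mathrm enu^2/j)^{j/2}\le2^nu^j$ (Dasgupta and Gupta, 2003, Lemma 2.2).
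- **(c)** $\|M\|_{\rm op}\le3\sqrt n$ with probability at least $1-2\exp(-n/2)$ (Vershynin, 2012, Corollary 5.35).

Let $Q=\lfloor(K-3)/2\rfloor$, and define $\eta>0$ by $Q^s\eta^{n-s}=(15\Lambda)^n$. Let $R$ be the largest power of two not exceeding $Q(240\Lambda)^{-n/s}$. Since $n/s\le\Lambda$, taking $K\ge C(\Lambda)$ ensures $\eta\le1$, $R\ge2$ and $Q\ge K/4$. Define
$$\mathcal Z=\{(b_ei_e)_e:i\in\mathbb Z^n\},\qquad\mathcal B=(E\cap[-Q,Q]^n)+(E^\perp\cap[-\eta,\eta]^n).$$

*The body $\mathcal B$ contains many lattice points.* The sum is orthogonal, so (a) gives $\operatorname{vol}(\mathcal B/2)\ge Q^s\eta^{n-s}$. The lattice has determinant at most $\Lambda^n$. By averaging, some translate of $\mathcal B/2$ contains at least $15^n$ lattice points. Subtract one of them from all of them. As $\mathcal B$ is convex and symmetric, this shows $|\mathcal B\cap\mathcal Z|\ge15^n$. (This is the classical Blichfeldt–van der Corput argument.)

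*Few of them are short.* For $u\ge1$, at most $(7u)^n$ points of $\mathcal Z$ have norm at most $u\sqrt n$. Indeed, the open unit cubes centered at them are disjoint and lie in a ball of volume at most $(\sqrt{2\pi\mathrm e}\,(u+\frac12))^n$.

A point $z\in\mathcal B$ has $\|P_{E^\perp}z\|\le\eta\sqrt n$. By (b) and a dyadic decomposition, the expected number of $z\in\mathcal B\cap\mathcal Z$ with $\sqrt n<\|z\|\le R\sqrt n$ is at most
$$\sum_{i=1}^{\log_2R}(7\cdot2^i)^n\,2^n(2^{1-i}\eta)^{n-s}\le56^n\eta^{n-s}R^s\le(7/2)^n.$$
By Markov's inequality, this number is at most $7^n$ with probability at least $1-2^{-n}$. At most $7^n$ further points have norm at most $\sqrt n$. Since $2\cdot7^n<15^n$, on this event some $z\in\mathcal B\cap\mathcal Z$ has $\|z\|>R\sqrt n$.

*The candidate.* Write $z=(b_ei_e)_e=Mv+z'$ with $\|z'\|_\infty\le\eta$. Then $\|Mv\|\ge R\sqrt n/2$, so $\|v\|\ge R/6$ on the event in (c). Also $|i_e|\le Q+1$, so the $i_e$ take at most $K$ values. Put $y=v/\|v\|$, and choose labels and levels with $t_{k(e)}=i_e/\|v\|$. By (8),
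$$\max_e\Delta_e\le\frac{6\eta}R\le12(240\Lambda)^\Lambda\,\frac\eta Q=12(240\Lambda)^\Lambda\Big(\frac{15\Lambda}Q\Big)^{n/(n-s)}.$$
The claim follows from $Q\ge K/4$ and $n/(n-s)\le\Lambda+1$. ∎

### A.6 Proof of Corollary 4.6

For $N$ independent isotropic sub-Gaussian vectors in $\mathbb R^D$, the empirical second moment matrix is within $\zeta$ of the identity in operator norm, with probability at least $1-\delta'$, once $N\ge C\zeta^{-2}(D+\log(1/\delta'))$. Here $C$ depends only on the sub-Gaussian norm (Vershynin, 2012, Theorem 5.39).

Apply this with $\delta'=\delta/n$ to an orthonormal basis of the affine functions of $(X^e,Y^e)$. Such a basis consists of the constant $1$ and at most $d+1$ independent standard Gaussians. With probability at least $1-\delta$, in every environment and for all affine $f,f'$,
$$|\hat{\mathbb E}ff'-\mathbb Eff'|\le\zeta\sqrt{\mathbb Ef^2\,\mathbb Ef'^2}. \tag{9}$$

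Let $R_e$ be the residual of a candidate in environment $e$. Then $\Delta_e$ is the supremum of $|\mathbb EfR_e|/\sqrt{\mathbb Ef^2}$ over nonzero $f$ in the span of the features, and $\hat\Delta_e$ is its empirical counterpart.

For the true model, (9) gives $2\hat{\mathcal L}^e\le\frac32\sigma_e^2$ and $\hat\Delta_e^2\le2\zeta^2\sigma_e^2$. So every candidate in the statement has $2\hat{\mathcal L}+\hat\Delta^2/\zeta^2\le\frac72\bar\sigma^2$. For any candidate, (9) also gives
$$\Delta_e\le\sqrt{3/2}\,\hat\Delta_e+\zeta\sqrt{\mathbb ER_e^2}\le\sqrt{3/2}\,\hat\Delta_e+2\zeta\sqrt{\hat{\mathcal L}^e}.$$
Therefore $\Delta^2\le3\hat\Delta^2+8\zeta^2\hat{\mathcal L}\le14\zeta^2\bar\sigma^2$. Theorem 4.4 completes the proof. ∎

### A.7 Proof of Theorem 4.7

Let $V^*=\mathbb R^p\times0$. In parts 1 and 2 we fix the labeling, since there are finitely many, and show that almost surely no $p$-dimensional $V\ne V^*$ is feasible. The last assertion of the theorem then follows from the argument of Section A.3, which uses only (4).

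**Part 1.** For $1\le j\le\min\{p,s\}$, the subspaces $V$ with $\dim(V\cap V^*)=p-j$ form a manifold of dimension $j(p-j)+js=j(d-j)$. To see this, first choose $V\cap V^*$ inside $V^*$, and then choose $V$ modulo this intersection.

Pick one environment from each nonempty predicted cluster and fix its $\mu_e$. Its constraint determines $w_l$ as a smooth function of $V$, because $\Sigma_e\succ0$. Let $h_1,\dots,h_j$ be a locally smooth basis of the orthogonal complement of $V\cap V^*$ in $V$. The vectors $h_i^{\rm sp}$ are linearly independent. Each of the other environments, of which there are at least $n-K$, must satisfy
$$(h_i^{\rm sp})^\top\mu_e=h_i^\top\Sigma_e\big(w_{k(e)}(V)-w_e^*\big),\qquad i\in[j].$$
These are at least $j(n-K)>j(d-j)$ independent affine equations in the remaining $\mu_e$. Apply Lemma A.1 and Fubini's theorem.

**Part 2.** Fix $(\mu_e)_e$ such that any $s$ of them are linearly independent, which holds almost everywhere. Fix also the set $S=\{e:w_{k(e)}=w_e^*\}$, for which there are finitely many choices. For $e\in S$, the constraint says $V\perp(0,\mu_e)$. If $|S|\ge s$, this forces $V=V^*$.

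If $|S|<s$, then $V$ lies in a fixed space of dimension $d-|S|$. The tuples $(V,w_1,\dots,w_K)$ with $V$ in that space, $w_l\in V$, and $w_{k(e)}\ne w_e^*$ for all $e\notin S$ form a manifold of dimension $p(s-|S|+K)$.

For $h\ne0$, the map $\Sigma\mapsto\Sigma h$ sends the symmetric matrices onto $\mathbb R^d$. So for each $e\notin S$, the constraint $g_e\perp V$ consists of $p$ independent affine equations in $\Sigma_e$. Since $p(n-|S|)>p(s-|S|+K)$, Lemma A.1 and Fubini's theorem exclude this case almost surely.

**Strategy for part 3.** We exhibit an open set of observations that has two different explanations, each depending smoothly on the observations. We may assume $n=s+K$, because a method for fewer environments can ignore additional ones, and marginals of absolutely continuous laws are absolutely continuous. Throughout, $l$ stands for $k^*(e)$.

*Observations and explanations.* Let $\mathcal D$ be the set of $D=(C_e,c_e)_e$ with $C_e\succ0$ and $c_e\in\mathbb R^d$. Such a $D$ describes the data $X^e\sim N(0,C_e)$ and $Y^e=c_e^\top C_e^{-1}X^e$ plus independent $N(0,1)$ noise.

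Let $\Theta$ be the manifold of tuples $\vartheta=(V,w_1,\dots,w_K)$ with $\dim V=p$ and distinct $w_l\in V$, now in observed coordinates. Its dimension is $p(s+K)=pn$. Say that $\vartheta$ *explains* $D$ if
$$g_e:=C_ew_l-c_e\perp V\qquad\text{for all }e. \tag{10}$$
For a given $\vartheta$, fix an orthogonal $\Psi^*$ whose first $p$ columns span $V$, and set $\beta_l^*=\Phi^*w_l$ and $\gamma_l^*=0$. Under (10), the noise $Y^e-w_l^\top X^e$ is uncorrelated with $Z^e_{\rm inv}$, hence independent of it. So the data follow the general model, with
$$\Sigma_e=\Psi^{*\top}C_e\Psi^*,\qquad(0,\mu_e)=-\Psi^{*\top}g_e.$$
This is a linear bijection between the observations explained by $\vartheta$ and the parameters $(\Sigma_e,\mu_e)_e$.

The pairs $(\vartheta,D)$ satisfying (10) form a manifold $\mathcal T$, which is an open subset of a vector bundle over $\Theta$. Since (10) consists of $pn$ independent equations, $\dim\mathcal T=\dim\mathcal D$. The projection $\mathcal T\to\mathcal D$ is a local diffeomorphism wherever the derivative of (10) in $\vartheta$ is invertible.

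To compute this derivative, parametrize nearby subspaces as graphs of linear maps $L:V\to V^\perp$, and nearby regressors as $(I+L)(w_l+z_l)$ with $z_l\in V$. The derivative is
$$(L,z)\mapsto\big(L^\top g_e+P_VC_e(Lw_l+z_l)\big)_{e\in[n]}. \tag{11}$$

*Two regular explanations.* Let $\mathbf u_i$ be the standard basis of $\mathbb R^d$. Define $\vartheta$ and $\vartheta'$ by
$$V=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_p),\quad w_l=l\mathbf u_1;\qquad V'=\operatorname{span}(\mathbf u_2,\dots,\mathbf u_{p+1}),\quad w_l'=l\mathbf u_{p+1}.$$
Let $\mathcal A$ be the linear space of $(C_e,c_e)_e$ that satisfy (10) for both, with $C_e$ symmetric but not necessarily definite. The relatively open set $\mathcal A\cap\mathcal D$ is nonempty: take $C_e=I$ and $c_e=l(\mathbf u_1+\mathbf u_{p+1})$.

The determinant of (11) at $\vartheta$ is a polynomial on $\mathcal A$. We show that it is not identically zero. Put $c_e=C_ew'_l$, so that (10) holds for $\vartheta'$ and $g_e=lC_e(\mathbf u_1-\mathbf u_{p+1})$. Choose the $C_e$ as follows.

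- For one environment in each cluster, take $C_e=\Pi^\top\Pi$ with $\Pi=P_V+\mathbf u_1\mathbf u_{p+1}^\top$. Then $g_e=0$, and $P_VC_e$ is the identity on $V$.
- For the other $s$ environments, take symmetric $C_e$ that vanish on $V$ and such that the vectors $C_e\mathbf u_{p+1}$ form a basis of $V^\perp$. Then $P_VC_e=0$, and the $g_e$ form a basis of $V^\perp$.

This point lies in $\mathcal A$. If $(L,z)$ is in the kernel of (11), the second group of environments forces $L=0$, and the first then forces $z=0$. So the polynomial is nonzero. Exchanging $\mathbf u_1$ and $\mathbf u_{p+1}$ gives the same conclusion for $\vartheta'$. Hence both determinants are nonzero at some $D_0\in\mathcal A\cap\mathcal D$.

*Failure of the method.* Small neighborhoods of $(\vartheta,D_0)$ and $(\vartheta',D_0)$ in $\mathcal T$ project diffeomorphically onto the same open subset of $\mathcal D$. Over each point of this subset, the two explanations have different predictors, so the method is wrong for at least one of them. Its error set therefore has positive measure in $\mathcal T$.

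By Fubini's theorem, for some fixed element of $\Theta$ the method errs on a set of $(\Sigma_e,\mu_e)_e$ of positive Lebesgue measure. Any probability density that vanishes outside this set proves part 3. ∎
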